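\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,mathrsfs,geometry}
\usepackage[authoryear]{natbib}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\pto}{\stackrel{p}{\longrightarrow}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1:}}
\newcommand{\qed}{\hfill$\Box$\medskip}

\begin{document}
\title{Exact Null Asymptotics of the Sup-norm Independence Statistic in
Infinite Dimension: A Spin Glass Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
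\maketitle

\begin{abstract}
In this article, we determine how large the sup-norm statistic $T_n$ of Bhar and Dhar is when the two Hilbert space valued random elements are independent. The statistic is the largest gap, over all pairs of directions, between a kernel estimate of the joint density of two projections and the product of the estimated marginals. For Gaussian elements whose covariance eigenvalues decay like $j^{-p}$, and for bandwidth $h_n$, we prove that $\sqrt n\,h_n^{2+1/p}T_n$ converges in probability to a positive constant. The constant is identified as the value of an obstacle problem. If the densities are compared on a finite grid that avoids the origin, the normalization changes to $\sqrt n\,h_n^{1+1/p}$. For the Gaussian kernel the limit then has a closed form, with a phase transition at $p=2$, the exponent of Brownian motion. The proof reduces the statistic to the ground state energy of a non-convex spin glass on a product of two ellipsoids.
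\end{abstract}

\section{Introduction}
\subsection{Key Ideas and Literature Review}
For finite dimensional data, the maximal deviation of a kernel density estimator is known with its exact constant (see, e.g., \cite{BR}, \cite{Stute} and \cite{GG}). The supremum costs a factor of order $\sqrt{\log(1/h_n)}$, and the kernel enters the constant only through its $L_2$ norm.

For random elements $X$ and $Y$ of a Hilbert space, \cite{BD} proposed a test of independence based on a much larger supremum. They estimate the joint density of $(\langle l_1,X\rangle,\langle l_2,Y\rangle)$, subtract the product of the estimated marginal densities, and maximize over the unit vectors $l_1,l_2$ as well as over the evaluation point. Their limit theory, with normalization $\sqrt n\,h_n$, rests on a central limit theorem for a fixed pair of directions. This suggests a question: {\it exactly how much spurious dependence does the search over all directions find in independent data?} We answer it for Gaussian elements with polynomially decaying eigenvalues, a class that contains the three null models of their simulations.

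Suprema over projections have been studied in other settings. \cite{Boe} bounds max-sliced Wasserstein distances in Hilbert space, up to multiplicative factors. \cite{BKN}, \cite{MZ} and \cite{HSS} study projection pursuit for isotropic Gaussian data in high dimension, and the link between projection pursuit and spin glasses appears in this line of work. For isotropic Gaussian fields, \cite{Kli} gives a formula for the free energy, and \cite{BBM} count critical points in an anisotropic well. None of these results gives the constant for a kernel statistic over the unit sphere of a Hilbert space.

Our main external tool is the free energy of multi-species spherical spin glasses. It is due to \cite{BS} for convex models and to the recent preprint \cite{CM} in general. We use it through a zero temperature duality, which extends to several species the obstacle problem of \cite{JT}. For related convex structures at positive temperature, see \cite{CIM} and the preprint arXiv:2612.07384.

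\subsection{Contributions}
The first contribution is the exact first order behaviour of the statistic under independence (Theorem \ref{main}). It covers the full statistic and its versions on a finite grid of evaluation points, for a large class of kernels and bandwidths. The order of magnitude depends on whether the grid contains the origin.

The second contribution is a closed form for the constant when the kernel is Gaussian and the grid avoids the origin (Theorem \ref{closed}). There is one formula for processes rougher than Brownian motion and another for smoother ones.

The third contribution is the dual formula for the ground state energy of multi-species spherical models (Lemma \ref{dual}). It needs no convexity and may be useful elsewhere.

\subsection{Challenges}
The first challenge is that all scales up to the bandwidth contribute to the supremum at the leading order. Chaining therefore gives the rate but not the constant. We cut the set of directions into products of spheres, on each of which the limiting field is a spin glass (Lemma \ref{slice}). The second challenge is to maximize over the radii of these spheres, whose number is unbounded. The free energy is an infimum, but the dual formula is a supremum, so the two maximizations merge and are solved by the inequality of \cite{Carlson} (Lemma \ref{profiles}). The third challenge is that chaining with Bernstein's inequality diverges at fine scales when $p\le2$. A counting argument handles those scales (Lemma \ref{modulus}).

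\subsection{Applications}
The limit is the exact threshold between critical values of asymptotic size zero and those of asymptotic size one. It also shows that a critical value simulated from Brownian motion cannot be transferred to data of a different smoothness.

\subsection{Organization of the Article}
Section \ref{method} defines the statistic and the constants, and states the main results. Section \ref{level} draws the consequences for level and power, and Section \ref{concl} lists what remains open. All proofs are in Section \ref{tech}.

\section{Methodology}\label{method}
Let $\cH$ be an infinite dimensional real separable Hilbert space, and let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of an $\cH\times\cH$ valued random element $(X,Y)$.

\subsection{The Test Statistic}
Fix a kernel $k$, a bandwidth $h=h_n$ and a nonempty set $\cG\subset\R$. Put
\[
g_{1,i}=k\Big(\frac{\langle l_1,X_i\rangle-s}{h}\Big),\qquad
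g_{2,i}=k\Big(\frac{\langle l_2,Y_i\rangle-t}{h}\Big),
\]
and
\begin{equation}\label{stat}
T_n(\cG)=\sup_{\|l_1\|=\|l_2\|=1}\ \sup_{s,t\in\cG}
\bigg|\frac1{nh^2}\sum_{i=1}^n g_{1,i}g_{2,i}-\frac1{n^2h^2}\sum_{i,j=1}^n g_{1,i}g_{2,j}\bigg|.
\end{equation}
The statistics $T_n$ and $T_n^{G,L}$ of \cite{BD} correspond to $\cG=\R$ and to $\cG=\{-G+2iG/L:1\le i\le L\}$. We use a product kernel, as they do in practice, and we replace their finite search over directions by the supremum it is meant to approximate. Their grid contains the origin if and only if $L$ is even.

The unit spheres in \eqref{stat} may be replaced by the unit balls. Indeed, adding to $l_1$ a vector orthogonal to $l_1,X_1,\dots,X_n$ increases its norm and changes no projection of the data.

\subsection{The Limiting Constants}
Fix $p>1$ and put
\[
\gamma=\frac{p-1}{2p-1},\qquad c_p=\bigg(\frac{\pi\,(p-1)^{1/p-1}}{\sin(\pi/p)}\bigg)^{1/2}.
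\]
A {\it profile} is a nonincreasing, locally absolutely continuous function $M:(0,\infty)\to[0,\infty)$ that tends to $0$ at infinity. For a profile $M$ and $x\ge0$, let
\[
K_M(x)=\int_0^\infty\min\{x,M(y)\}\,dy,\qquad
N(M)=c_p\bigg(\int_0^\infty|M'(y)|^\gamma dy\bigg)^{1-\frac1{2p}}.
\]
For $Q\ge0$, $b\in\R$ and $0\le x\le2Q$, let $(U,U')$ be centred Gaussian with variances $Q$ and covariance $Q-x$, and put
\[
v_{Q,b}(x)=\Cov\big(k(U-b),k(U'-b)\big).
\]
For $B\subset\R$, define
\begin{equation}\label{GammaB}
\Gamma(B)=\sup\{N(M_1)+N(M_2)\}.
\end{equation}
The supremum is over $Q_r>0$, $b_r\in B$ and profiles $M_r\le Q_r$ ($r=1,2$) such that, with $v_r=v_{Q_r,b_r}$,
\begin{equation}\label{obstacle}
K_{M_1}(x_1)+K_{M_2}(x_2)\le v_1(0)v_2(0)-v_1(x_1)v_2(x_2)
\end{equation}
for all $x_r\in[0,Q_r]$. Next, with $\hat k(z)=\int e^{izx}k(x)dx$, let
\begin{equation}\label{Gammastar}
\begin{split}
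v_\infty(x)&=\frac1{2\pi}\int|\hat k(z)|^2e^{-xz^2}dz,\\
\Gamma_*&=\sqrt2\,\sup\big\{N(M):K_M\le v_\infty(0)^2-v_\infty^2\text{ on }[0,\infty)\big\}.
\end{split}
\end{equation}
These constants depend only on $k$ and $p$.

\subsection{Asymptotic Properties of $T_n(\cG)$}
We assume the following conditions.

\medskip\noindent (A1) $X$ and $Y$ are independent centred Gaussian elements. Both covariance operators have eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$, and $\lambda_j\sim(\Lambda/j)^p$ for some $\Lambda>0$ and $p>1$.

\noindent (A2) $k$ is a Lipschitz probability density with $k(x)+|k'(x)|\le Ce^{-|x|}$ almost everywhere.

\noindent (A3) $h_n=n^{-\alpha+o(1)}$ for some $0<\alpha<p/2$.

\begin{remark}
Fractional Brownian motion with Hurst index $H$, viewed in $L_2([0,1])$, satisfies (A1) with $p=2H+1$ (see \cite{Bronski}). The Gaussian and Epanechnikov kernels satisfy (A2). The exponents $\alpha=1/4$ and $\alpha=1/6$ used by \cite{BD} meet every bandwidth condition below, for all $p>1$.
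\end{remark}

\begin{proposition}\label{finite}
Under (A2), the constants $\Gamma(\R)$, $\Gamma(\{0\})$ and $\Gamma_*$ are positive and finite.
\end{proposition}

Let $\varphi_u$ be the centred normal density with variance $u$, and set $\varphi_0(s)=0$ for $s\neq0$. For $a>0$, put
\[
\kappa(a)=\max_{0\le u\le\lambda_1}\varphi_u(a)\Big(1-\frac u{\lambda_1}\Big)^{\frac1{2p}}.
\]
Differentiation shows that the maximizer is the smaller root of $p(a^2-u)(\lambda_1-u)=u^2$.

\begin{theorem}\label{main}
Assume (A1)--(A3).

\noindent (i) For the full statistic,
\[
\sqrt n\,h_n^{2+1/p}\,T_n(\R)\pto\sqrt\Lambda\;\Gamma(\R).
\]
(ii) If $\cG$ is finite and $0\in\cG$, then
\[
\sqrt n\,h_n^{2+1/p}\,T_n(\cG)\pto\sqrt\Lambda\;\Gamma(\{0\}).
\]
(iii) If $\cG$ is finite, $a=\min_{s\in\cG}|s|>0$ and $\alpha<p/(2p+2)$, then
\[
\sqrt n\,h_n^{1+1/p}\,T_n(\cG)\pto\sqrt\Lambda\;\kappa(a)\,\Gamma_*.
\]
\end{theorem}

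\begin{remark}
About $d=\Lambda h^{-2/p}$ principal components have standard deviation above $h$, and the search over directions costs a factor of order $\sqrt d$. Away from the origin, the kernel window holds on the order of $nh^2$ observations. At the origin it can hold a fixed fraction of the sample, because some unit vectors give projections with standard deviation of order $h$. This explains the two normalizations. The bound $p/2$ in (A3) cannot be raised, since $h^2T_n(\cG)\le\|k\|_\infty^2$.
\end{remark}

\begin{remark}
In all three cases $\sqrt n\,h_nT_n(\cG)\to\infty$ in probability. Thus the null limit in Corollary 2.6 of \cite{BD}, which is stated under boundedness conditions that fail under (A1), does not extend to the supremum over all directions for Brownian data.
\end{remark}

\begin{theorem}\label{closed}
If $k$ is the standard normal density, then
\[
\Gamma_*^2=\frac{(p-1)^{1/p-1}}{\sin(\pi/p)}\times
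\begin{cases}
\Big(\dfrac{2p-1}{p+1}\Big)^{2-1/p},&1<p\le2,\\[3mm]
\dfrac p2,&p\ge2.
\end{cases}
\]
At $p=2$ we have $\Gamma_*=1$, and the second derivative of $\Gamma_*$ in $p$ has a jump.
\end{theorem}

\begin{remark}
For $p\le2$ the optimal $K_M$ equals the obstacle in \eqref{Gammastar} everywhere. For $p>2$ it meets the obstacle only at $0$ and at infinity. In the dictionary of \cite{JT}, these are the signatures of full and of one step replica symmetry breaking. \cite{MP} found an analogous dichotomy for elastic manifolds by the replica method.
\end{remark}

\section{Asymptotic Level and Power Study}\label{level}
Theorem \ref{main} locates the smallest usable critical value.

\begin{corollary}\label{test}
Assume (A2) and (A3), and reject independence when $\sqrt n\,h_n^{2+1/p}T_n(\R)>c\sqrt\Lambda$. Under (A1), the rejection probability tends to $0$ if $c>\Gamma(\R)$ and to $1$ if $c<\Gamma(\R)$. Under any fixed law for which $X$ and $Y$ are dependent, it tends to $1$ for every $c$.
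\end{corollary}

\noindent{\bf Example 1:} Let $X$ and $Y$ be independent standard Brownian motions on $[0,1]$, so that $p=2$, $\Lambda=1/\pi$ and $\lambda_1=4/\pi^2$. Take the Gaussian kernel, $\alpha<1/3$, and the grid of \cite{BD} with $L$ odd. Then
\[
\sqrt{nh_n^3}\;T_n(\cG)\pto\max_{0<u<4/\pi^2}\ \frac{e^{-G^2/(2L^2u)}}{\pi\sqrt{2u}}\Big(1-\frac{\pi^2u}4\Big)^{1/4}.
\]
If $L$ is even, the correct normalization is $\sqrt{nh_n^5}$.

\medskip\noindent{\bf Example 2:} Let $\alpha\le1/4$, and take as critical value a fixed quantile of $T_n(\cG)$ under two independent Brownian motions. Apply the test to two independent fractional Brownian motions with Hurst index $H$. By Theorem \ref{main}, the ratio of the statistic to the critical value is of order $h_n^{1/2-1/(2H+1)}$. The size therefore tends to $1$ if $H<1/2$ and to $0$ if $H>1/2$. This does not conflict with the simulations of \cite{BD}, where the search is confined to ten basis vectors.

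\section{Concluding Remarks}\label{concl}
Our results are of first order. They do not give the fluctuations of $T_n(\cG)$ around its limit, which an analytic critical value of prescribed size would require. We have no closed form for $\Gamma(\R)$ or $\Gamma(\{0\})$. The reduction to spheres uses the rotational invariance of Gaussian scores, and the constant for other laws remains open.

\section{Appendix A : Technical Details}\label{tech}
The letters $c$ and $C$ denote positive constants that may change from line to line. We use the inequalities of Bernstein, Dudley, Efron--Stein and Sudakov--Fernique, and Gaussian concentration, as in \cite{BLM}. The first two lemmas concern profiles.

\begin{lemma}\label{profiles}
Let $M$ be a profile.

\noindent (a) Replacing $M(y)$ by $M(y/c)$ multiplies $K_M$ by $c$. It multiplies $N(M)$ and $\int|M'|^{1/2}$ by $\sqrt c$.

\noindent (b) Let $M=\sum_\ell M_\ell$ be a finite sum of profiles. Then $\sum_\ell K_{M_\ell}(x_\ell)\le K_M(\sum_\ell x_\ell)$. For each $x\ge0$ there are $x_\ell\le M_\ell(0+)$ with $\sum_\ell x_\ell\le x$ and $\sum_\ell K_{M_\ell}(x_\ell)=K_M(x)$.

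\noindent (c) Let $N(M)<\infty$ and $A\ge0$. Among functions $f\ge0$ on $(0,\infty)^2$ with
\[
\int f(y,z)^2dz\le|M'(y)|\ \text{ a.e.},\qquad\iint z^pf(y,z)^2\,dz\,dy\le A,
\]
the maximum of $\iint f$ is $A^{1/(2p)}N(M)$.
\end{lemma}

\pf{Lemma \ref{profiles}} Part (a) is a change of variables. The inequality in (b) holds for the integrands. For equality, take $x_\ell=M_\ell(y_0)$ with $M(y_0)=x$ if $0<x<M(0+)$, and $x_\ell=M_\ell(0+)$ if $x\ge M(0+)$.

For (c), let $f$ first be a function of $z$ alone. For $\mu>0$, the Cauchy--Schwarz inequality gives
\[
\Big(\int f\Big)^2\le\int\frac{dz}{\mu+z^p}\int(\mu+z^p)f^2
=\frac{\pi\mu^{1/p-1}}{p\sin(\pi/p)}\int(\mu+z^p)f^2.
\]
Minimizing over $\mu$ yields Carlson's inequality
\[
\int f\le c_p\Big(\int f^2\Big)^{\frac{p-1}{2p}}\Big(\int z^pf^2\Big)^{\frac1{2p}}.
\]
Equality holds for $f=c/(\mu+z^p)$, and these functions realize any pair of positive values of the two integrals on the right. Now apply this for each $y$, and use H\"older's inequality in $y$ with exponents $2p/(2p-1)$ and $2p$. Equality holds throughout when each $f(y,\cdot)$ is extremal, $\int f^2dz=|M'(y)|$, and $\int z^pf^2dz=A|M'(y)|^\gamma/\int|M'|^\gamma$. \qed

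\begin{lemma}\label{explicit}
The supremum of $N(M)^2$ over profiles with $K_M(x)\le x/(1+x)$ for all $x\geq 0$ equals $2c_p^2\{(2p-1)/(p+1)\}^{2-1/p}$ if $p\le2$, and $p\,c_p^2$ if $p\ge2$.
\end{lemma}

\pf{Lemma \ref{explicit}} The profile $M_0(y)=(y^{-1/2}-1)_+$ has $K_{M_0}(x)=x/(1+x)$. For any profile and $t>0$,
\[
\sup_{x\ge0}\{K_M(x)-tx\}=\int_t^\infty M=\int(y-t)_+|M'(y)|\,dy,
\]
the supremum being attained at $x=M(t)$. Hence $K_M\le K_{M_0}$ forces $M=0$ on $[1,\infty)$ and $\int y^q|M'|\le\int y^q|M_0'|$ for all $q\ge1$. By H\"older's inequality,
\begin{equation}\label{holder}
\int|M'|^\gamma\le\Big(\int_0^1y^q|M_0'|\,dy\Big)^\gamma\Big(\int_0^1y^{-q\gamma/(1-\gamma)}dy\Big)^{1-\gamma}.
\end{equation}
If $p\le2$, then $q=\frac32(1-\gamma)\ge1$. With this $q$, equality holds for $M=M_0$, and $\int|M_0'|^\gamma=2^{1-\gamma}(2p-1)/(p+1)$.

If $p\ge2$, take $q=1$. The right side of \eqref{holder} is $p^{1-\gamma}$, and it is attained by $M(y)=(y^{1/p-1}-1)_+/(p-1)$. This profile is admissible, since Bernoulli's inequality gives
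\[
K_M(x)=1-\{1+(p-1)x\}^{-1/(p-1)}\le1-(1+x)^{-1}.
\]
Raise both values to the power $2-1/p=1/(1-\gamma)$ to finish. \qed

\pf{Proposition \ref{finite}} We have $v_{Q,b}(0)\le\|k\|_\infty^2$ and $v_{Q,b}(0)-v_{Q,b}(x)\le\|k'\|_\infty^2x$. The same bounds hold for $v_\infty$ with $L_2$ norms. Also $K_M$ is constant beyond $M(0+)$. Thus every admissible profile satisfies $K_M(x)\le Cx/(1+x)$, and finiteness follows from Lemmas \ref{profiles}(a) and \ref{explicit}.

For $Q>0$, the Hermite expansion gives
\begin{equation}\label{mehler}
v_{Q,b}(x)=\sum_{j\ge1}a_j(Q-x)^j,\qquad a_j\ge0\text{ and not all zero}.
\end{equation}
So $v_{1,0}$, like $v_\infty$, is convex and strictly decreasing on $[0,1]$. The profile $(1-y/c)_+$ has $K_M(x)\le c\min(x,1)$, and for small $c$ it is admissible in each problem. \qed

\subsection*{Ground states on products of spheres}
Let $\sS$ be a finite set of species. For $\sigma\in\sS$ let $R_\sigma\ge0$, and let $d_\sigma$ be integers with $d_\sigma/d\to\nu_\sigma\in(0,\infty)$ as $d\to\infty$. Let $V$ be a centred Gaussian field on
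\[
\Sigma=\prod_\sigma\{w_\sigma\in\R^{d_\sigma}:\|w_\sigma\|^2=R_\sigma\}
\]
with covariance $\xi((\langle w_\sigma,w'_\sigma\rangle)_\sigma)$. Here $\xi$ is a power series with nonnegative coefficients, and $\xi(R)$ and $\nabla\xi(R)$ are finite. Put $D(x)=\xi(R)-\xi(R-x)$. We quote the following result.

\medskip\noindent{\bf Theorem A} (\cite{CM}, Theorem 1.1 and (2.23)--(2.26)). {\it Suppose that $\xi$ is a polynomial, $R_\sigma=1$ for all $\sigma$, and $d=\sum d_\sigma$. Let $dw$ be the uniform probability on $\Sigma$. Then $F(\beta)=\lim d^{-1}E\log\int e^{\beta\sqrt dV(w)}dw$ exists for $\beta>0$, and
\[
2F(\beta)=\inf_x\Big\{\beta^2\int_0^1D(x(t))\,dt+\sum_\sigma\nu_\sigma J(x_\sigma)\Big\}.
\]
The infimum is over right continuous nonincreasing $x_\sigma:[0,1)\to[0,1]$, and
\[
J(x)=\sup_\zeta\inf_{\mu_0>0}\Big\{\mu_0-1+\int_0^{\zeta(1-)}\frac{dy}{\mu(y)}-\log\mu(\zeta(1-))-\int_0^1\zeta x\,dt\Big\}.
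\]
Here $\zeta:[0,1)\to[0,\infty)$ is bounded, right continuous and nondecreasing, and $\mu(y)=\mu_0+\int_0^1(y-\zeta(t))_+dt$.}

\medskip
In their notation, there is no external field, $t=\beta^2/2$, $p_\sigma=\nu_\sigma(1-x_\sigma)$, $q'=\zeta/2$ and $b=\mu(\zeta(1-))$. They announce that the formula can be put in Crisanti--Sommers form, and the next lemma supplies the short argument. For convex $\xi$ that form is Corollary 2.3 of \cite{BS}, which suffices for Theorem \ref{main}(iii).

\begin{lemma}\label{CS}
With $\chi(u)=\int_0^1\min\{u,x(t)\}dt$, we have $J(x)=\int_0^1\{1/\chi(u)-1/u\}\,du$.
\end{lemma}

\pf{Lemma \ref{CS}} Fix $\zeta$ and put $y_1=\zeta(1-)$. The expression in braces is convex in $\mu_0$, with derivative $1-\int_0^\infty\mu^{-2}$. At the minimizer, $M(y)=\int_y^\infty\mu^{-2}$ therefore has $M(0)=1$. Also $M(y_1)=1/\mu(y_1)$, because $\mu'=1$ beyond $y_1$. Bound $\min\{M(y),x(t)\}$ by $M(y)$ if $\zeta(t)<y$, and by $x(t)$ otherwise. This gives
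\[
\int_0^{y_1}\chi(M)\,dy\le\int_0^{y_1}M\mu'\,dy+\int_0^1\zeta x\,dt
=1-\mu_0+\int_0^{y_1}\frac{dy}\mu+\int_0^1\zeta x\,dt.
\]
So the expression in braces is at most
\[
\int_0^{y_1}\Big(\frac2\mu-\chi(M)\Big)dy+\log M(y_1)
\le\int_0^{y_1}\frac{dy}{\mu^2\chi(M)}+\log M(y_1)
=\int_{M(y_1)}^1\Big(\frac1\chi-\frac1u\Big)du.
\]
As $\chi(u)\le u$, this proves one inequality.

If $\inf x>0$, put $y(u)=\int_u^1\chi^{-2}$, $\zeta=y\circ x$ and $\mu_0=1/\chi(1)$. Comparing derivatives shows that $\mu(y(u))=1/\chi(u)$, and hence $M(y(u))=u$. Thus $\mu_0$ is the minimizer, every inequality above is an equality, and $\chi(u)=u$ for $u\le M(y_1)$. For general $x$, use $J(x)\ge J(\max\{x,c\})$ and monotone convergence as $c\downarrow0$. \qed

\begin{lemma}\label{dual}
For every $\xi$ as above, $d^{-1/2}E\max_\Sigma V$ converges to
\[
\mathcal V=\sup\sum_\sigma\int_0^\infty\sqrt{\nu_\sigma|M_\sigma'(y)|}\,dy,
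\]
where the supremum is over profiles $M_\sigma\le R_\sigma$ with $\sum_\sigma K_{M_\sigma}(x_\sigma)\le D(x)$ on $\prod_\sigma[0,R_\sigma]$.
\end{lemma}

\pf{Lemma \ref{dual}} {\it Step 1: reductions.} Discard the species with $R_\sigma=0$ and those on which $\xi$ then does not depend, since $M_\sigma=0$ for them. By homogeneity and the substitution $M_\sigma(y)=R_\sigma\tilde M_\sigma(R_\sigma y)$, we may take $R_\sigma=1$ and $d=\sum d_\sigma$.

Let $D_P$ correspond to the truncation of $\xi$ at degree $P$. For large $P$, $D_P(x)\ge c\max_\sigma x_\sigma$ on $[0,1]^\sS$. Also $0\le D-D_P\le\eps_P\sum x_\sigma$ on $[0,2]^\sS$, with $\eps_P\to0$. Truncation thus changes $\mathcal V$ by a factor tending to $1$, by Lemma \ref{profiles}(a). It changes $E\max V$ by at most $C\sqrt{\eps_Pd}$, by Sudakov--Fernique. So we may assume that $\xi$ is a polynomial.

For small $\delta$, Dudley's bound shows that the expected maximal oscillation of $V$ at distance $\delta$ is at most $C\delta\sqrt{d\log(1/\delta)}$. Balls of radius $\delta$ in $\Sigma$ have measure at least $(c\delta)^d$. Hence all limit points of $d^{-1/2}E\max V$ lie within $C\delta\sqrt{\log(1/\delta)}+C\beta^{-1}\log(1/\delta)$ of $F(\beta)/\beta$. It remains to show that $F(\beta)/\beta\to\mathcal V$.

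For a measure $\omega$ on $[0,1]^\sS$, write $\chi_\sigma(u)=\int\min(u,x_\sigma)\,\omega(dx)$. The mixed second derivatives of $D$ are nonpositive. By the rearrangement inequality of \cite{Lorentz}, the comonotone measure minimizes $\int D\,d\omega$ among measures with given marginals. So Theorem A and Lemma \ref{CS} give
\begin{equation}\label{primal}
\frac{2F(\beta)}\beta=\inf_{|\omega|=\beta}\Big\{\int D\,d\omega+\sum_\sigma\nu_\sigma\int_0^1\Big(\frac1{\chi_\sigma(u)}-\frac1{\beta u}\Big)du\Big\},
\end{equation}
where $|\omega|$ is the total mass. The last integrands are nonnegative.

{\it Step 2: lower bound.} For admissible profiles, $\int D\,d\omega\ge\sum_\sigma\int\chi_\sigma(M_\sigma(y))dy$. Restrict the last integrals in \eqref{primal} to $u>\eps$ and substitute $u=M_\sigma(y)$. The expression in braces is then at least
\[
\sum_\sigma\int_{\{M_\sigma>\eps\}}\Big(\chi_\sigma(M_\sigma)+\frac{\nu_\sigma|M'_\sigma|}{\chi_\sigma(M_\sigma)}\Big)dy-\frac{\log(1/\eps)}\beta.
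\]
The integrand is at least $2\sqrt{\nu_\sigma|M'_\sigma|}$. Letting $\beta\to\infty$ and then $\eps\to0$ gives $\liminf F(\beta)/\beta\ge\mathcal V$.

{\it Step 3: upper bound.} Fix $\eps,\delta\in(0,1)$ and let $\Omega_\delta=\{x\in[0,1]^\sS:\max x_\sigma\ge\delta\}$. Since $D\ge c\delta$ there, weak compactness gives a finite measure $\omega$ on $\Omega_\delta$ minimizing
\[
\mathcal P(\omega)=\int D\,d\omega+\sum_\sigma\nu_\sigma\int_0^1\frac{du}{\eps+\chi_\sigma(u)}.
\]
For large $\beta$ let $t=\eps/(\beta-|\omega|)$. Add to $\omega$ an atom of mass $\beta-|\omega|$ at $0$, and push forward by $x\mapsto(\max\{x_\sigma,t\})_\sigma$. This increases $\int D$ by at most $C\beta t$. The new $\chi_\sigma$ equals $\beta u$ for $u\le t$, and exceeds the old one by at least $\eps$ for $u\ge t$. By \eqref{primal},
\begin{equation}\label{upperP}
\limsup_{\beta\to\infty}2F(\beta)/\beta\le\mathcal P(\omega)+C\eps.
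\end{equation}
Put $\rho_\sigma=\nu_\sigma(\eps+\chi_\sigma)^{-2}$. Adding a small atom to $\omega$ cannot decrease $\mathcal P$, so
\begin{equation}\label{foc}
\sum_\sigma\int_0^1\min(u,x_\sigma)\rho_\sigma(u)\,du\le D(x),\qquad x\in\Omega_\delta.
\end{equation}
Neither can rescaling $\omega$, so $\int D\,d\omega=\sum\int\chi_\sigma\rho_\sigma$. Therefore $\mathcal P(\omega)\le2\sum\int_0^1\sqrt{\nu_\sigma\rho_\sigma}$.

Each $\rho_\sigma$ is nonincreasing and bounded by $\eps^{-2}$. Concavity of $\chi_\sigma$ gives $\rho_\sigma(u)\le\rho_\sigma(1)/u^2$. Let $\delta\to0$ and pass to pointwise limits by Helly's theorem. The limits satisfy \eqref{foc} on all of $[0,1]^\sS$, and each either vanishes on $(0,1]$ or is bounded away from $0$. In the first case take $M_\sigma=0$. In the second, let $M_\sigma$ be the inverse of $u\mapsto\int_u^1\rho_\sigma$, extended by $0$. Then
\[
K_{M_\sigma}(x)=\int_0^1\min(u,x)\rho_\sigma(u)\,du,\qquad\int_0^\infty|M'_\sigma|^{1/2}=\int_0^1\rho_\sigma^{1/2}.
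\]
These profiles are admissible, so \eqref{upperP} gives $\limsup F(\beta)/\beta\le\mathcal V+C\eps$. Let $\eps\to0$. \qed

\subsection*{Reduction to a Gaussian field}
We now work under the assumptions of Theorem \ref{main}. Put $\tau=1$ in cases (i) and (ii), and $\tau=h$ in case (iii). Let
\[
d=\Lambda h^{-2/p},\qquad m=n\tau^2,\qquad\cE=\Big\{w\in\ell_2:\sum_jh^2w_j^2/\lambda_j\le1\Big\}.
\]
The bandwidth conditions give $d\ge n^c$ and $m/d\ge n^c$ for large $n$. Also $\lambda_j/h^2\le C(d/j)^p$.

Let $Z_1$ and $Z_2$ be the independent isonormal processes on $\ell_2$ given by the standardized principal component scores of $X$ and $Y$. As $l_1$ runs over the unit ball, $\langle l_1,X\rangle/h$ runs over $Z_1(w)$, $w\in\cE$, and likewise for $Y$. With probability tending to $1$, all observations have norm below $n/2$. Points with $|s|>n$ or $|t|>n$ then contribute an exponentially small amount to \eqref{stat}. So we may restrict to
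\[
\theta=(w_1,b_1,w_2,b_2)\in\Theta=(\cE\times B_n)^2,\qquad B_n=h^{-1}(\cG\cap[-n,n]).
\]
Put $g_r=k(Z_r(w_r)-b_r)$. Then $h^2T_n(\cG)$ is the supremum over $\theta$ of the absolute sample covariance of $g_1$ and $g_2$.

We give $\theta$ the Euclidean norm. The classical entropy bound for ellipsoids shows that $\Theta$ has an $\eps$-net of cardinality at most
\begin{equation}\label{entropy}
\exp(Cd\,\eps^{-2/p}),\qquad0<\eps\le1.
\end{equation}
The same holds with $2\cE$ in place of $\cE$.

For $w\in\ell_2$, a unit vector $e$ and $b\in B_n$, we have
\begin{equation}\label{window}
E\exp\{|Z_r(e)|-|Z_r(w)-b|\}\le C/(1+|b|)\le C\tau.
\end{equation}
Indeed, write $Z_r(w)=\|w\|U$ and $|Z_r(e)|\le|U|+|U'|$ with independent standard normal $U,U'$. The event $|Z_r(w)|<|b|/2$ contributes at most $Ce^{-|b|/2}$. For $|x|\ge|b|/2$, the density of $Z_r(w)$ at $x$, multiplied by $e^{|x|/\|w\|}$, is at most $C/|x|\le2C/|b|$.

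For a nonempty $I\subset\{1,2\}$, let $f_\theta=\prod_{r\in I}g_r$. Differentiate along the segment from $\theta$ to $\theta'$, and use (A2), \eqref{window} and $|x|^q\le q!\,e^{|x|}$. For integers $q\ge1$ and $\theta,\theta'\in(\ell_2\times B_n)^2$ with $\|\theta-\theta'\|\le3$, this gives
\begin{equation}\label{moments}
E|f_\theta|^q\le C^q\tau^{|I|},\qquad E|f_\theta-f_{\theta'}|^q\le q!\,(C\|\theta-\theta'\|)^q\tau^{|I|}.
\end{equation}
(For finite $\cG$ and large $n$, such $\theta$ and $\theta'$ have the same $b_r$.) Put $S_I(\theta)=\sum_{i\le n}(f_{\theta,i}-Ef_\theta)$ and $m_I=n\tau^{|I|}$.

\begin{lemma}\label{modulus}
There is a constant $C$ such that, for each fixed $\delta\in(0,1]$, with probability tending to $1$,
\[
\sup_\Theta|S_I|\le C\sqrt{m_Id},\qquad
\sup_{\theta,\theta'\in\Theta,\ \|\theta-\theta'\|\le\delta}|S_I(\theta)-S_I(\theta')|\le C\delta^{1-1/p}\sqrt{m_Id}.
\]
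\end{lemma}

\pf{Lemma \ref{modulus}} Let $\eps=\sqrt{d/m_I}/\log n$. As $p>1$, we have $d\eps^{-2/p}=o(m_I)$. By \eqref{moments} and Bernstein's inequality, for $x\le m_I$ and $\|\theta-\theta'\|\le3$,
\[
P\big(|S_I(\theta)-S_I(\theta')|>C\|\theta-\theta'\|\sqrt{m_Ix}\big)\le2e^{-x}.
\]
The same holds for $|S_I(\theta)|$, with $1$ in place of $\|\theta-\theta'\|$. Chain along the nets \eqref{entropy} at dyadic scales $t\ge\eps$, with $x=Cd\,t^{-2/p}$. This proves both bounds on an $\eps$-net. It remains to compare $\theta$ with its nearest net point $\theta^*$.

Let $\Delta_i$ be the sum over $r\in I$ of the absolute changes in $Z_{r,i}(w_r)-b_r$ between $\theta^*$ and $\theta$. Let $a_i=\prod_{r\in I}e^{-|Z_{r,i}(w^*_r)-b^*_r|}$. By (A2),
\[
|f_{\theta,i}-f_{\theta^*,i}|\le C\Delta_i\big(a_i+1_{\{\Delta_i>1\}}\big).
\]
Let $W$ be the supremum over $\theta$ of the sum of the $\lceil m_I\rceil$ largest $\Delta_i$. There are at most $(2n)^{\lceil m_I\rceil}$ ways to choose that many indices with signs. For each choice, consider the supremum of $\sum\pm Z_{r,i}(w)$ over $w\in2\cE$ with $\|w\|\le\eps$. Its mean is at most $C\eps^{1-1/p}\sqrt{m_Id}$ by Dudley's bound, and it is sub-Gaussian with variance factor $\lceil m_I\rceil\eps^2$. Hence
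\[
EW\le C\eps^{1-1/p}\sqrt{m_Id}+C\eps\,m_I\sqrt{\log n}=o(\sqrt{m_Id}).
\]
In particular $W<m_I$ with probability tending to $1$, and then fewer than $\lceil m_I\rceil$ of the $\Delta_i$ exceed $1$.

By \eqref{window}, Bernstein's inequality and a union bound, $\sum_ia_i\le Cm_I$ at all net points with probability tending to $1$. So the weights $a_i+1_{\{\Delta_i>1\}}$ lie in $[0,2]$ and sum to at most $Cm_I$. It follows that $\sum_i|f_{\theta,i}-f_{\theta^*,i}|\le CW$. Finally, $n|Ef_\theta-Ef_{\theta^*}|\le C\eps m_I=o(\sqrt{m_Id})$. \qed

Let $\eta(\theta)=(g_1-Eg_1)(g_2-Eg_2)$, and let $V_n$ be the centred Gaussian field on $(\ell_2\times B_n)^2$ with the covariance of $\eta/\tau$. By \eqref{moments},
\begin{equation}\label{Vn}
EV_n(\theta)^2\le C,\qquad E\{V_n(\theta)-V_n(\theta')\}^2\le C\|\theta-\theta'\|^2.
\end{equation}
On $(2\cE\times B_n)^2$, Dudley's bound and \eqref{entropy} then give
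\begin{equation}\label{Vmod}
E\sup_{\|\theta-\theta'\|\le\delta}|V_n(\theta)-V_n(\theta')|\le C\delta^{1-1/p}\sqrt d.
\end{equation}

\begin{lemma}\label{replace}
$\displaystyle\frac{nh^2T_n(\cG)}{\sqrt{md}}-\frac{E\sup_\Theta|V_n|}{\sqrt d}\pto0$.
\end{lemma}

\pf{Lemma \ref{replace}} The sample covariance, multiplied by $n$, equals $S-S_{\{1\}}S_{\{2\}}/n$, where
\[
S=\sum_{i\le n}\eta_i=S_{\{1,2\}}-(Eg_2)S_{\{1\}}-(Eg_1)S_{\{2\}}.
\]
By Lemma \ref{modulus}, the product term is $O_p(d)=o_p(\sqrt{md})$ uniformly. By the same lemma and \eqref{moments}, $S$ oscillates by at most $C\delta^{1-1/p}\sqrt{md}$ at distance $\delta$, with probability tending to $1$. In view of \eqref{Vmod}, it suffices to compare $\max|S|$ and $\sqrt m\,E\max|V_n|$ on a $\delta$-net with $\delta$ fixed.

We use Lindeberg's method with a smooth maximum, as in \cite{ChaA}. Let $t=A\sqrt{d/m}$ with $A$ fixed, and let $\Psi(x)=t^{-1}\log\sum_{\theta,\pm}e^{\pm tx_\theta}$, the sum being over the net. Then $\Psi(x)$ is within $C_\delta\sqrt{md}/A$ of $\max|x_\theta|$. Replace the $\eta_i$ one at a time by independent copies of $\tau V_n$, which have the same first two moments.

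Let $x$ be the sum of the other terms, and let $\langle\cdot\rangle$ be the average with weights proportional to $e^{\pm tx_\theta}$. For a vector $z$, the third derivative of $u\mapsto\Psi(x+uz)$ on $[0,1]$ is at most
\[
8t^2\langle|z|^3e^{t|z|}\rangle\langle e^{t|z|}\rangle\le8t^2\langle|z|^3e^{2t|z|}\rangle
\]
in absolute value. For $z=\eta_i$ and for its Gaussian substitute, the weights are independent of $z$, so this has expectation at most $Ct^2\tau^2$. Hence
\[
|E\Psi(S)-E\Psi(\sqrt mV_n)|\le Ct^2m=CA^2d=o(\sqrt{md}).
\]
Since $\eta$ is bounded, $|\Psi(x+\eta_i)-\Psi(x)|^2\le C\langle\eta_i^2\rangle$. The Efron--Stein inequality gives $\operatorname{Var}\Psi(S)\le Cm=o(md)$. Let $n\to\infty$, then $A\to\infty$, then $\delta\to0$. \qed

\subsection*{From ellipsoids to spheres}
Given $\eps\in(0,1)$, split $(\eps,1/\eps]$ into finitely many intervals $I_\ell=(z_{\ell-1},z_\ell]$ with $z_\ell^p\le(1+\eps)z_{\ell-1}^p$. Let $\nu_\ell$ be their lengths. The {\it low part} of $w\in\ell_2$ consists of the coordinates $j\le\eps d$, and its $\ell$-th {\it band} consists of those with $j/d\in I_\ell$.

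A {\it slice} is the set of $\theta$ obtained as follows. For $r=1,2$, fix $b_r\in B_n$, the low part of $w_r$, and the squared norm $R_{r\ell}$ of each band of $w_r$. Set the coordinates $j>d/\eps$ to zero. A slice is thus a product of spheres, on which $Q_r=\|w_r\|^2$ is constant.

\begin{lemma}\label{slice}
Let $\Sigma_n$ be slices whose $R_{r\ell}$ do not depend on $n$. Suppose that for each $r$ one of the following holds, and define $v_r$ accordingly.
\begin{itemize}
\item $\tau=1$ and $(Q_r,b_r)\to(Q,b)$. Put $v_r=v_{Q,b}$.
\item $\tau=1$ and $Q_r+|b_r|\to\infty$. Put $v_r=0$.
\item $\tau=h$, $b_r=s/h$ and $h^2Q_r\to u<\infty$. Put $v_r=\varphi_u(s)v_\infty$.
\end{itemize}
Then $d^{-1/2}E\max_{\Sigma_n}V_n$ converges to the supremum of $\sum_{r,\ell}\int\sqrt{\nu_\ell|M'_{r\ell}|}$ over profiles $M_{r\ell}\le R_{r\ell}$ such that, for all $x_{r\ell}\in[0,R_{r\ell}]$,
\begin{equation}\label{sliceobs}
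\sum_{r,\ell}K_{M_{r\ell}}(x_{r\ell})\le v_1(0)v_2(0)-v_1\Big(\sum_\ell x_{1\ell}\Big)v_2\Big(\sum_\ell x_{2\ell}\Big).
\end{equation}
\end{lemma}

\pf{Lemma \ref{slice}} For two points of $\Sigma_n$, let $q_{r\ell}$ be the inner products of their bands. The covariance of $V_n$ is
\[
\prod_{r=1}^2\tau^{-1}v_{Q_r,b_r}\Big(\sum_\ell(R_{r\ell}-q_{r\ell})\Big).
\]
We claim that $\tau^{-1}v_{Q_r,b_r}\to v_r$ uniformly on $[0,2\sum_\ell R_{r\ell}]$. In the first case this is continuity, and in the second $Eg_r^2\to0$. In the third, $(Eg_r)^2=O(h^2)$. Conditioning on the first Gaussian variable, we find that $h^{-1}v_{Q_r,b_r}(x)$ equals
\[
\int\varphi_{h^2Q_r}(s+hz)\,k(z)\,Ek\Big(z-\frac{x(b_r+z)}{Q_r}+\sqrt{2x-x^2/Q_r}\;U\Big)dz+O(h),
\]
with $U$ standard normal. If $u>0$, then $b_r/Q_r\to0$. The limit is $\varphi_u(s)\int k(z)Ek(z+\sqrt{2x}\,U)dz$, which is $\varphi_u(s)v_\infty(x)$ by Plancherel's identity. If $u=0$, then
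\[
h^{-1}Eg_r^2\le C\varphi_{h^2Q_r}(s/2)+Ch^{-1}e^{-|s|/(2h)}\to0.
\]
This proves the claim.

By \eqref{mehler} and \eqref{Gammastar}, the limiting covariance is a power series in $(q_{r\ell})$ with nonnegative coefficients. The field $V$ with this covariance inherits \eqref{Vn}, so the series has a finite gradient at $R$. Lemma \ref{dual} gives the stated limit for $V$.

To compare $V_n$ with $V$, we use the bound of \cite{ChaB}. If the mean squared increments of two centred Gaussian vectors of length $L$ differ by at most $\Delta$, then their expected maxima differ by at most $\sqrt{\Delta\log L}$. On a $\delta$-net of $\Sigma_n$ this is $o(\sqrt d)$. Passing to the net costs at most $C\delta\sqrt{d\log(1/\delta)}$ for either field. Let $\delta\to0$. \qed

\pf{Theorem \ref{main}} Let $\mathcal L$ be $\Gamma(\R)$, $\Gamma(\{0\})$ or $\kappa(a)\Gamma_*$, according to the case. By Lemma \ref{replace}, it suffices to show that $d^{-1/2}E\sup_\Theta|V_n|\to\mathcal L$.

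{\it Step 1: covering by slices.} Fix a small $\delta>0$. The low parts of elements of $\cE$ have a $\delta$-net of cardinality at most
\[
\prod_{j\le\eps d}C\delta^{-1}(d/j)^{p/2}\le\exp\{C\eps d\log(1/(\eps\delta))\}.
\]
The coordinates $j>d/\eps$ have total norm at most $C\eps^{p/2}$. Given $\theta\in\Theta$, delete those coordinates, and move the low parts and the $b_r$ to $\delta$-nets. Then shrink each band so that its norm lies in a fixed, sufficiently fine, finite grid.

If $\eps$ is small in terms of $\delta$, the new point lies in $(2\cE\times B_n)^2$, is within $C\delta$ of $\theta$, and belongs to one of at most $e^{\delta^2d}$ slices. By \eqref{Vn}, \eqref{Vmod}, symmetry and Gaussian concentration,
\begin{equation}\label{cover}
E\sup_\Theta|V_n|\le\max_\Sigma E\max_{\theta\in\Sigma}V_n(\theta)+C\delta^{1-1/p}\sqrt d,
\end{equation}
where $\Sigma$ runs over the slices so obtained.

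Pick a maximizing slice for each $n$. Every subsequence has a further subsequence along which Lemma \ref{slice} applies and $h^2Q_r\to u_r$. We have $h^2/\lambda_j\ge h^2/\lambda_1$ for all $j$, and $h^2/\lambda_j\sim(j/d)^p$ uniformly on the bands. The definition of $\cE$ therefore gives
\begin{equation}\label{budget}
\sum_\ell z_{\ell-1}^pR_{r\ell}\le A_r:=1-u_r/\lambda_1.
\end{equation}

{\it Step 2: upper bound.} Let $M_{r\ell}\le R_{r\ell}$ satisfy \eqref{sliceobs}. If some $v_r=0$, all these profiles vanish, so assume otherwise. Put $M_r=\sum_\ell M_{r\ell}$. By Lemma \ref{profiles}(b) and the monotonicity of $v_r$, the pair $(M_1,M_2)$ satisfies \eqref{obstacle} for $0\le x_r\le\lim Q_r$. Moreover $M_r\le\lim Q_r$, and $N(M_r)<\infty$ as in Proposition \ref{finite}.

Apply Lemma \ref{profiles}(c) to the function equal to $(|M'_{r\ell}(y)|/\nu_\ell)^{1/2}$ for $z\in I_\ell$, and to $0$ elsewhere. With \eqref{budget}, this gives
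\begin{equation}\label{merge}
\sum_{r,\ell}\int\sqrt{\nu_\ell|M'_{r\ell}|}\le(1+\eps)\sum_{r=1}^2A_r^{1/(2p)}N(M_r).
\end{equation}
In cases (i) and (ii) the last sum is at most $\mathcal L$ by definition. In case (ii) we use that $b_r$ can stay bounded only if it is eventually $0$.

In case (iii), $v_r=\varphi_{u_r}(s_r)v_\infty$ with $|s_r|\ge a$. By Lemma \ref{profiles}(a), the last sum in \eqref{merge} is at most
\begin{equation}\label{sym}
\sqrt{\varphi_{u_1}(a)\varphi_{u_2}(a)}\ \sum_{r=1}^2(1-u_r/\lambda_1)^{1/(2p)}N(\tilde M_r),
\end{equation}
where $\tilde M_1,\tilde M_2$ satisfy \eqref{obstacle} with $v_1=v_2=v_\infty$. Replacing $u_r$ by $\min(u_r,a^2)$ does not decrease \eqref{sym}. The function $\log\varphi_u(a)$ is concave in $u\in(0,a^2]$. Also $A^{1/(2p)}N(M)$ is concave in $(A,M)$, being a weighted geometric mean of concave functions. Averaging over $r$ thus bounds \eqref{sym} by $2\kappa(a)N(\bar M)$, where $\bar M=(\tilde M_1+\tilde M_2)/2$.

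By Lemma \ref{profiles}(b), for each $x$ there are $x_1,x_2$ with $x_1+x_2\le2x$ and
\[
2K_{\bar M}(x)=K_{\tilde M_1}(x_1)+K_{\tilde M_2}(x_2)\le v_\infty(0)^2-v_\infty(x_1)v_\infty(x_2)\le v_\infty(0)^2-v_\infty(x)^2.
\]
The last step holds because $v_\infty$ is decreasing and log-convex. By Lemma \ref{profiles}(a), $2N(\bar M)\le\Gamma_*$.

In all cases, then, \eqref{merge} is at most $(1+\eps)\mathcal L$. Letting $\eps\to0$ and $\delta\to0$ in \eqref{cover} gives $\limsup d^{-1/2}E\sup_\Theta|V_n|\le\mathcal L$.

{\it Step 3: lower bound.} In cases (i) and (ii), take $Q_r$, $b_r$ and $M_r$ admissible in \eqref{GammaB}, and put $A=1$.

In case (iii), let $u$ be the maximizer in $\kappa(a)$, and take $s\in\cG$ with $|s|=a$. Put $Q_r=u/h^2$, $b_r=s/h$ and $A=1-u/\lambda_1$. For $M$ admissible in \eqref{Gammastar}, put $M_1(y)=M_2(y)=M(2y/\varphi_u(a)^2)$. Since $2v_\infty(x_1)v_\infty(x_2)\le v_\infty(x_1)^2+v_\infty(x_2)^2$, this pair satisfies \eqref{obstacle} with $v_r=\varphi_u(a)v_\infty$.

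In each case $A^{1/(2p)}\{N(M_1)+N(M_2)\}$ can be made arbitrarily close to $\mathcal L$. Fix $0<A'<A$, and let $f_r$ be the maximizer in Lemma \ref{profiles}(c) for $M_r$ and $A'$. For $\eps$ with $(1+\eps)A'<A$, define
\[
M_{r\ell}(y)=\int_y^\infty\!\!\int_{I_\ell}f_r(y',z)^2\,dz\,dy',\qquad R_{r\ell}=M_{r\ell}(0+).
\]
Then $\sum_\ell M_{r\ell}\le M_r$, so \eqref{sliceobs} holds by Lemma \ref{profiles}(b). Also $\sum_\ell z_\ell^pR_{r\ell}<A$.

Take the slice with these $R_{r\ell}$ and $b_r$, whose low parts are the multiples of the first coordinate vector that make $\|w_r\|^2=Q_r$. It is contained in $\Theta$ for large $n$. By Lemma \ref{slice} and the Cauchy--Schwarz inequality,
\[
\liminf_{n\to\infty}\frac{E\sup_\Theta|V_n|}{\sqrt d}\ge\sum_{r,\ell}\int\sqrt{\nu_\ell|M'_{r\ell}|}\ge\sum_{r=1}^2\int_0^\infty\!\!\int_\eps^{1/\eps}f_r\,dz\,dy.
\]
As $\eps\to0$, the right side tends to $(A')^{1/(2p)}\{N(M_1)+N(M_2)\}$. Let $A'\uparrow A$. \qed

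\pf{Theorem \ref{closed}} Here $v_\infty(x)=\{4\pi(1+x)\}^{-1/2}$, so the obstacle in \eqref{Gammastar} is $(4\pi)^{-1}x/(1+x)$. By Lemma \ref{profiles}(a), $\Gamma_*^2$ is $(2\pi)^{-1}$ times the supremum in Lemma \ref{explicit}. This is the stated formula. At $p=2+t$, the logarithms of the two branches are $t/2-t^2/6+O(t^3)$ and $t/2-t^2/8+O(t^3)$. \qed

\pf{Corollary \ref{test}} The statements under (A1) follow from Theorem \ref{main}(i). Suppose that $X$ and $Y$ are dependent. Their joint characteristic functional does not factorize, so some $\langle l_1,X\rangle$ and $\langle l_2,Y\rangle$ are dependent. The joint law of these projections minus the product of their marginals is a nonzero signed measure. Its convolution with the product kernel at some fixed bandwidth $h_0$ is therefore nonzero at some point $(s_0,t_0)$.

For large $n$, the vectors $h_nl_r/h_0$ lie in the unit ball. Use them in \eqref{stat}, together with the point $h_n(s_0,t_0)/h_0$. By the law of large numbers, $\liminf h_n^2T_n(\R)>0$ almost surely. Since $\sqrt n\,h_n^{1/p}\to\infty$ by (A3), the rejection probability tends to $1$. \qed

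\end{document}
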